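# A Hold-Out Proof of Marron's Cross-Validation Theorems in Density Estimation

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 62G07, Secondary 62G20.

*Key words and phrases:* cross-validation, delta sequence estimator, hold-out, Rosenthal inequality, smoothing parameter selection.

## Summary

Marron showed that, for delta sequence density estimators, Kullback-Leibler and least squares cross-validation track average and integrated square error, almost surely and uniformly over polynomially many smoothing parameters. A short self-contained proof of both theorems is given. The leave-one-out error is written as an average of hold-out errors, and one elementary inequality for sample means is applied to each half of the sample. The hypotheses are Marron's, with his bias and diagonal bounds read in absolute value and his condition on products of delta functions read as a bound on expectations. Only the two-variable case of the product condition is needed. An example shows that the least squares theorem can fail if that condition is read with Lebesgue measure and the density is unbounded.

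## 1. Introduction

Let $X_1,X_2,\dots$ be independent with distribution $F$ and density $f$ on $\mathbb R^d$. Under bias, variance and moment conditions, Marron (1985a) proved expansions of two leave-one-out criteria for choosing the smoothing parameter of a linear estimator of $f$. The Kullback-Leibler expansion also needs uniform consistency, a lower bound on $f$, a bound on the diagonal terms, and the equivalence of average and mean integrated square error.

Both expansions depend on one double sum over the sample. Marron splits it into a linear part, treated by Bernstein's inequality, and a degenerate part, treated by cumulants and a count of index patterns. Later work uses concentration theorems for degenerate U-statistics.

None of this is necessary. Because the estimator is linear, the double sum is exactly an average of errors made by fitting on one half of the data and testing on the other. Such an error involves only means of independent variables. The cost of fitting on half of the data is a constant factor in a term that is already negligible.

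Sections 2 and 3 fix notation. Section 4 has the assumptions and theorems, and Section 5 discusses earlier work and the reading of the assumptions. The whole proof is in Sections 6 and 7. It quotes nothing beyond the inequalities of Hölder and Minkowski and Fubini's theorem.

## 2. Delta sequence estimators

For measurable functions $\delta_\lambda(x,y)$ indexed by $\lambda>0$, put

$$\hat f_\lambda(x)=n^{-1}\sum_{i=1}^n\delta_\lambda(x,X_i).$$

The choice $\delta_\lambda(x,y)=\lambda K(\lambda^{1/d}(x-y))$ gives a kernel estimator. Histograms with $\lambda$ cells and orthogonal series with $\lambda$ terms also have this form; see Walter and Blum (1979). Neither symmetry nor positivity of $\delta_\lambda$ is assumed.

## 3. Smoothing parameter selectors

Fix nonnegative weight functions $u$ and $w$, and write

$$\hat f_{\lambda,j-}(x)=(n-1)^{-1}\sum_{i\ne j}\delta_\lambda(x,X_i).$$

The Kullback-Leibler selector (Habbema, Hermans and van den Broek (1974), Marron (1985b)) maximizes

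$$KL(\lambda)=\prod_{j=1}^n\Big[\big(\hat f_{\lambda,j-}(X_j)\vee0\big)^{u(X_j)}\exp\Big(-\int\hat f_\lambda u\,dx\Big)\Big],$$

with the conventions $0^0=1$ and $0\log 0=0$. The least squares selector (Rudemo (1982), Bowman (1984)) minimizes

$$LS(\lambda)=\int\hat f_\lambda^2\,w\,dx-2n^{-1}\sum_{j=1}^n\hat f_{\lambda,j-}(X_j)w(X_j).$$

## 4. Theorems

Equations in this section are numbered as in Marron (1985a). The average, integrated and mean integrated square errors are

$$d_A(\lambda)=n^{-1}\sum_{j=1}^n[\hat f_\lambda(X_j)-f(X_j)]^2\frac{w(X_j)}{f(X_j)},\qquad d_I(\lambda)=\int(\hat f_\lambda-f)^2w\,dx,\qquad d_M(\lambda)=E\,d_I(\lambda).$$

The last is taken to be finite, as the statements below presuppose. It satisfies

$$d_M(\lambda)=\int(n^{-1}v+B^2)\,w\,dx,\tag{4.1}$$

where

$$B(x)=E\,\delta_\lambda(x,X_1)-f(x),\qquad v(x)=\operatorname{var}\delta_\lambda(x,X_1).\tag{4.2}$$

The parameter ranges over a finite set $\Lambda_n$. **All $o$ and $O$ terms are almost sure and uniform over $\lambda\in\Lambda_n$ as $n\to\infty$.** The following two relations, studied by Marron and Härdle (1986), are hypotheses where they are listed, just as in Marron (1985a):

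$$d_A=(1+o(1))\,d_M,\tag{4.3}$$

$$d_I=(1+o(1))\,d_M.\tag{4.4}$$

Let $\mathcal S$ be the support of $w$. Both theorems assume that, for positive constants $C,C',\gamma,C_p$ and all $\lambda\in\Lambda_n$,

$$\#\Lambda_n\le n^C,\tag{4.5}$$

$$C^{-1}n^\gamma\le\lambda\le Cn^{1-\gamma},\tag{4.6}$$

$$w\le C,\tag{4.7}$$

$$f\le C\quad\text{on }\mathcal S,\tag{4.8}$$

$$|B|\le Cn^{-\gamma}\quad\text{on }\mathcal S,\tag{4.9}$$

$$\int v\,w\,dx=(1+o(1))\,C'\lambda,\tag{4.10}$$

$$E\,[\delta_\lambda(X_1,X_2)w(X_1)]^p\le C_p\lambda^p,\qquad p=2,4,6,\dots\tag{4.11$'$}$$

Condition (4.11′) replaces Marron's product condition (4.11) and follows from its simplest case; see Remark 5.1. For the Kullback-Leibler criterion one also assumes

$$|\delta_\lambda(x,x)|\le C\lambda,\tag{4.12}$$

$$u=wf,\tag{4.13}$$

$$f\ge C^{-1}\quad\text{on }\mathcal S,\tag{4.14}$$

$$\max_{j\le n}\,\sup_{x\in\mathcal S}|\hat f_{\lambda,j-}(x)-f(x)|=o(1).\tag{4.15}$$

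Three quantities that do not involve $\lambda$ appear in the expansions:

$$\begin{aligned}R&=n^{-1}\sum_{j=1}^nf(X_j)w(X_j)-\int f^2w\,dx,\\ S&=2n^{-1}\sum_{j=1}^nu(X_j)[1-\log f(X_j)]-2R,\\ T&=-\int f^2w\,dx-2R.\end{aligned}\tag{4.16}$$

**Theorem 1.** *If (4.3), (4.5)–(4.10), (4.11′) and (4.12)–(4.15) hold, then*

$$\sup_{\lambda\in\Lambda_n}\frac{|2n^{-1}\log KL(\lambda)+d_A(\lambda)+S|}{d_M(\lambda)}\to0\quad\text{a.s.}$$

**Theorem 2.** *If (4.5)–(4.10) and (4.11′) hold, then*

$$\sup_{\lambda\in\Lambda_n}\frac{|LS(\lambda)-d_I(\lambda)-T|}{d_M(\lambda)}\to0\quad\text{a.s.}$$

**Corollary 1.** *Add (4.4) to the assumptions of Theorem 1, and let $\hat\lambda$ maximize $KL$ over $\Lambda_n$. Then $d(\hat\lambda)/\min_{\Lambda_n}d\to1$ a.s. for each of $d=d_A,d_I,d_M$.*

**Corollary 2.** *Add (4.3) and (4.4) to the assumptions of Theorem 2. Then the same conclusion holds when $\hat\lambda$ minimizes $LS$ over $\Lambda_n$.*

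## 5. Remarks

**5.1** Marron's product condition is

$$\int\!\cdots\!\int\prod_{t=1}^k\delta_\lambda(x_{i_t},x_{j_t})\,d\nu(x_1)\cdots d\nu(x_m)\le C_k\lambda^{k-m/2}.\tag{4.11}$$

It is required for $2\le m\le k$ and all index lists with $i_t\ne j_t$ in which each of $1,\dots,m$ occurs at least twice. The report prints $dx$ for $d\nu$, but applies the condition as a bound on expectations, that is, with $\nu=F$.

Take $m=2$, $k=p$ and every pair equal to $(1,2)$. This gives $E\,\delta_\lambda(X_1,X_2)^p\le C_p\lambda^{p-1}$, and (4.11′) follows from (4.6) and (4.7). The same deduction works if $\nu$ is Lebesgue measure and $f$ is bounded.

No claim is made for Lebesgue measure with $f$ unbounded off $\mathcal S$. Theorem 2 is false in that generality (Remark 5.4). Moreover, the Lebesgue integral with $k=m=2$ and both pairs $(1,2)$ is infinite for every kernel estimator, so that reading cannot be the intended one.

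The report also prints (4.9) and (4.12) without absolute values, although its proofs use them as stated here.

**5.2** Checking the hypotheses becomes simpler too. All cases of (4.11) with $m\ge3$ are superfluous, and given (4.7), condition (4.11′) is immediate when $|\delta_\lambda|\le C\lambda$. This covers bounded kernels, histograms whose cells have volume at least a constant times $\lambda^{-1}$, and uniformly bounded orthonormal systems. Of (4.9), only the boundedness of $B$ on $\mathcal S$ is used.

**5.3** For kernel estimators, asymptotic optimality of least squares cross-validation goes back to Hall (1983) and Stone (1984). Nolan and Pollard (1987) treated it through U-processes. For general linear estimators, Lerasle, Magalhães and Reynaud-Bouret (2016) combine Bernstein's inequality with an exponential inequality for degenerate U-statistics that originates with Giné, Latała and Zinn (2000). They obtain exponential probability bounds, which are not attempted here.

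The devices used below have known sources.

- Lemma 2 is a case of Rosenthal's (1970) inequality, proved by the usual expansion.
- Averaging over permutations is due to Hoeffding (1963). Splitting the index set is a standard way to decouple; see de la Peña and Giné (1999).
- Celisse (2014) and Arlot and Lerasle (2016, Lemma 1) give exact relations between leave-$p$-out and leave-one-out criteria for projection estimators.
- Conditioning on a training sample is the usual approach to split-sample validation. An example is van der Laan, Dudoit and Keleş (2004), whose theorem excludes leave-one-out.

The closest technique is the iteration of Rosenthal's inequality for U-statistics in Giné, Latała and Zinn (2000, Section 2); see also Ibragimov and Sharakhmetov (1999). Their treatment of signed kernels requires degeneracy, and passes through randomization and a decoupling theorem.

The contribution here is to apply the averaging and the iteration directly to the cross-validation error. The linear and degenerate parts are then never separated, and the second moments that arise are just the two terms of (4.1).

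**5.4** The following example justifies Remark 5.1 and is not used in the proofs. Let $d=1$ and $w=1_{[0,1]}$. Let $f=1/2$ on $[0,1]$, let $f(2+t)=(2|t|\log^2|t|)^{-1}$ for $0<|t|<e^{-2}$, and let $f=0$ elsewhere. For $\lambda\ge2$, let $I_\lambda$ be the interval $[\lambda,\lambda+\lambda^{-8}]$ reduced modulo 1, and set

$$s_\lambda(y)=\operatorname{sign}(y-2)\,1\{|y-2|<e^{-\lambda}\},\qquad\delta_\lambda(x,y)=w(x)w(y)+\lambda^5\,1_{I_\lambda}(x)\,s_\lambda(y).$$

For $n\ge4$, let $\Lambda_n$ consist of the multiples of $n^{-5}$ in $[\sqrt n,\sqrt n+1]$.

Since $Es_\lambda(X_1)=0$ and $Es_\lambda(X_1)^2=1/\lambda$, we have $B=0$ on $[0,1]$ and $\int vw\,dx=\lambda+1/4$. So (4.5)–(4.10) hold, and $d_M=o(1)$. The Lebesgue version of (4.11) also holds. Indeed, when the product is expanded, the term without $s_\lambda$ integrates to 1, and every other term is at most a constant times $\lambda^{5k}e^{-\lambda}$.

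For large $n$ the sets $I_\lambda$ cover $[0,1)$. When $X_1\in[0,1)$, choose $\lambda\in\Lambda_n$, depending only on $X_1$, with $X_1\in I_\lambda$. Put $N=\sum_j1_{I_\lambda}(X_j)\ge1$ and $Z=\sum_is_\lambda(X_i)$. Given $X_1$, some term of $Z$ is nonzero with probability tending to 1, and the signs are independent and symmetric. Hence the event $\{X_1\in[0,1),\ |Z|\ge1\}$ has probability at least $1/4-o(1)$. On this event the quantity $D$ of (6.1) satisfies

$$|D|\ge\frac{\lambda^5|Z|}{n(n-1)}\Big(N-\frac{n-1}{2\lambda^8}\Big)-\frac14\ge(1-o(1))\sqrt n.$$

By the identity (6.3), the conclusion of Theorem 2 fails, even in probability.

## 6. Proof of Theorems 1 and 2

The subscript $\lambda$ is dropped from now on. The notation $A\lesssim A'$ means that $A\le cA'$ for all large $n$, where $c$ may depend on the exponent $p$ but not on $n$, $\lambda$ or $x$. By (4.1), (4.6) and (4.10),

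$$d_M\gtrsim\lambda/n,\qquad 1\le\lambda\le n\ \text{ for large }n.$$

Both theorems reduce to a bound on

$$D=n^{-1}\sum_{j=1}^n[\hat f_{j-}(X_j)-f(X_j)]\,w(X_j)-\int(\hat f-f)\,w\,dF.\tag{6.1}$$

**Lemma 1.** *Assume (4.6)–(4.10) and (4.11′). For every even $p\ge2$,*

$$E\,(D/d_M)^p\lesssim n\lambda^{-p/2}.$$

This is proved in Section 7. Choose $p$ with $\gamma p/2>C+2$. By (4.5) and (4.6),

$$E\sum_{\lambda\in\Lambda_n}(D/d_M)^p\lesssim n^{C+1-\gamma p/2},$$

which is summable in $n$. The random series is therefore a.s. finite, so its terms tend to zero, and

$$D=o(d_M).\tag{6.2}$$

**Proof of Theorem 2.** Expanding the square in $d_I$ gives

$$LS=d_I+T-2D.\tag{6.3}$$

Now apply (6.2). ∎

**Proof of Theorem 1.** Only indices with $X_j\in\mathcal S$ contribute, and sums are restricted to these. Put $\Delta_j=\hat f_{j-}(X_j)/f(X_j)-1$. By (4.14) and (4.15), $\max_j|\Delta_j|=o(1)$. So almost surely, for all large $n$, every $\hat f_{j-}(X_j)$ is positive and

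$$-2\log(1+\Delta_j)=-2\Delta_j+(1+o(1))\Delta_j^2$$

uniformly in $j$. Since $u=wf$, we have $S=2\int fw\,dF-2n^{-1}\sum_ju(X_j)\log f(X_j)$. Therefore

$$\begin{aligned}-2n^{-1}\log KL&=S+2\int(\hat f-f)w\,dF-2n^{-1}\sum_ju(X_j)\log(1+\Delta_j)\\&=S-2D+(1+o(1))\,d_A',\end{aligned}\tag{6.4}$$

where $d_A'=n^{-1}\sum_ju(X_j)\Delta_j^2$ is $d_A$ with $\hat f(X_j)$ replaced by $\hat f_{j-}(X_j)$.

By (4.8), (4.12) and (4.15), uniformly in $j$,

$$\hat f(X_j)-\hat f_{j-}(X_j)=n^{-1}[\delta(X_j,X_j)-\hat f_{j-}(X_j)]=O(\lambda/n).$$

Since $w/f\le C^2$ on $\mathcal S$, the triangle inequality for a weighted Euclidean norm gives

$$\big|\sqrt{d_A'}-\sqrt{d_A}\big|=O(\lambda/n)=o(\sqrt{d_M}).$$

The last step uses $\lambda/n\lesssim d_M$ and $\lambda/n=o(1)$. By (4.3), $d_A=O(d_M)$, and hence $d_A'=d_A+o(d_M)$. Substitute this and (6.2) into (6.4). ∎

**Proof of the corollaries.** Let $d$ be any of the three distances. By (4.3), (4.4) and the relevant theorem, $-2n^{-1}\log KL-S$ or $LS-T$ equals $(1+o(1))d$. Comparing its value at $\hat\lambda$ with its value at a minimizer of $d$ gives $d(\hat\lambda)\le(1+o(1))\min_{\Lambda_n}d$. ∎

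## 7. Proof of Lemma 1

Write $\|Y\|_p=(E|Y|^p)^{1/p}$ for a random variable, and $|g|_p=(\int|g|^p\,dF)^{1/p}$ for a function on $\mathbb R^d$.

**Lemma 2.** *Let $p\ge2$ be even, and let $\bar Y$ be the mean of $m$ independent copies of $Y$, where $\|Y\|_p<\infty$. Then*

$$\|\bar Y-EY\|_p\le p\,m^{-1/2}(\operatorname{var}Y)^{1/2}+2p\,m^{1/p-1}\|Y\|_p.$$

**Proof.** Put $Z=Y-EY$, so that $\|Z\|_p\le2\|Y\|_p$. The case $Z=0$ is trivial. Otherwise rescale so that $m^{1/2}\|Z\|_2+m^{1/p}\|Z\|_p=1$. It is then enough to show that $E(Z_1+\dots+Z_m)^p\le p^p$ for independent copies $Z_i$ of $Z$.

For $2\le k\le p$ we have $mE|Z|^k\le mEZ^2+mEZ^p\le1$. Expand the $p$th power, and group the terms according to which factors share an index. There are at most $p^p$ groups. A group with multiplicities $k_1,\dots,k_l$ has at most $m^l$ terms, each with mean $\prod_tEZ^{k_t}$. It contributes 0 if some $k_t=1$, and at most 1 otherwise. ∎

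**Step 1: reduction to a hold-out error.** Let $a=\lfloor n/2\rfloor$. The weighted error of the estimator fitted to the first $a$ observations is

$$\phi(x)=\Big[a^{-1}\sum_{i\le a}\delta(x,X_i)-f(x)\Big]w(x).$$

Test it on the remaining observations by setting

$$H=(n-a)^{-1}\sum_{j>a}\phi(X_j)-\int\phi\,dF.$$

Let $g(x,y)=[\delta(x,y)-f(x)]w(x)$, and consider the numbers $g(X_j,X_i)-\int g(x,X_i)\,dF(x)$. Their mean over all pairs $i\ne j$ is $D$, and their mean over the pairs $i\le a<j$ is $H$.

A uniform random permutation sends any fixed ordered pair of distinct indices to a uniformly distributed such pair. So $D$ is the average of the values of $H$ over the $n!$ orderings of the sample. These values have the same law, and hence

$$\|D\|_p\le\|H\|_p.\tag{7.1}$$

**Step 2: the testing half.** Given $X_1,\dots,X_a$, the variable $H$ is a centered sample mean. By Lemma 2,

$$E[H^p\mid X_1,\dots,X_a]^{1/p}\lesssim n^{-1/2}|\phi|_2+n^{1/p-1}|\phi|_p.$$

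Put $r(x)=\|\phi(x)\|_p$. Minkowski's integral inequality gives $\|\int\phi^2\,dF\|_{p/2}\le\int r^2\,dF$, and Fubini's theorem gives $E\int\phi^p\,dF=\int r^p\,dF$. Taking $L^p$ norms in the last display yields

$$\|H\|_p\lesssim n^{-1/2}|r|_2+n^{1/p-1}|r|_p.\tag{7.2}$$

**Step 3: the fitting half.** For fixed $x$, the variable $\phi(x)-B(x)w(x)$ is also a centered sample mean. Put $q(x)=\|\delta(x,X_1)w(x)\|_p$. By Lemma 2,

$$r\lesssim|B|\,w+(v/n)^{1/2}w+n^{1/p-1}q.$$

Condition (4.11′) gives $|q|_2\le|q|_p\lesssim\lambda$. Since $wf\le C^2$, (4.1) gives $\int(B^2+v/n)w^2\,dF\le C^2d_M$. Also $|B|w$ is bounded, $v^{1/2}w\le q$, and $n^{1/p-1}\le n^{-1/2}$. Therefore

$$|r|_2\lesssim d_M^{1/2}+n^{1/p-1}\lambda,\qquad|r|_p\lesssim1+n^{-1/2}\lambda.\tag{7.3}$$

Combining (7.1)–(7.3),

$$\|D\|_p\lesssim(d_M/n)^{1/2}+n^{1/p-1}(1+n^{-1/2}\lambda).$$

Divide by $d_M$, and use $nd_M\gtrsim\lambda$ and $1\le\lambda\le n$:

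$$\|D/d_M\|_p\lesssim\lambda^{-1/2}+n^{1/p}(\lambda^{-1}+n^{-1/2})\lesssim n^{1/p}\lambda^{-1/2}.$$

Raising to the power $p$ proves Lemma 1. ∎

## 8. References

ARLOT, S. and LERASLE, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **17**. arXiv:1210.5830.

BOWMAN, A.W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71**, 353-360.

CELISSE, A. (2014). Optimal cross-validation in density estimation with the $L^2$-loss. *Ann. Statist.* **42**, 1879-1910.

DE LA PEÑA, V.H. and GINÉ, E. (1999). *Decoupling: From Dependence to Independence.* Springer.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 13-38. arXiv:math/0003228.

HABBEMA, J.D.F., HERMANS, J. and VAN DEN BROEK, K. (1974). A stepwise discrimination analysis program using density estimation. *Compstat 1974*, 101-110.

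HALL, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11**, 1156-1174.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

IBRAGIMOV, R. and SHARAKHMETOV, S. (1999). Analogues of Khintchine, Marcinkiewicz-Zygmund and Rosenthal inequalities for symmetric statistics. *Scand. J. Statist.* **26**, 621-633.

LERASLE, M., MAGALHÃES, N. and REYNAUD-BOURET, P. (2016). Optimal kernel selection for density estimation. *High Dimensional Probability VII.* arXiv:1511.02112.

MARRON, J.S. (1985a). A comparison of cross-validation techniques in density estimation. N.C. Inst. of Statist. Mimeo Series #1568. Journal version: *Ann. Statist.* **15** (1987), 152-162.

MARRON, J.S. (1985b). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. *Ann. Statist.* **13**, 1011-1023.

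MARRON, J.S. and HÄRDLE, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20**, 91-113.

NOLAN, D. and POLLARD, D. (1987). U-processes: rates of convergence. *Ann. Statist.* **15**, 780-799.

ROSENTHAL, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273-303.

RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9**, 65-78.

STONE, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285-1297.

VAN DER LAAN, M.J., DUDOIT, S. and KELEŞ, S. (2004). Asymptotic optimality of likelihood-based cross-validation. *Stat. Appl. Genet. Mol. Biol.* **3**.

WALTER, G. and BLUM, J. (1979). Probability density estimation using delta sequences. *Ann. Statist.* **7**, 328-340.
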